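# Implicit Guidance without Uniformity: Entropy Decides When Matched Data Follow the Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit guidance improves a design by training a model to map each example to nearby examples with a better property value. Its main justification, due to Tagasovska, Gligorijević, Cho and Loukas, is that the learned step follows the property gradient when the data are unlimited and locally exactly uniform. We determine what this conclusion requires of the data. For atomless distributions, it holds almost everywhere if and only if the distribution becomes uniform under magnification at almost every point. This covers every density and some singular distributions. We then give matching nonasymptotic bounds. The squared error of the learned step, integrated over matching radii, is comparable to the entropy deficit of the data histogram. The upper bound needs no density, smoothness or sampling assumption on the data, and applies to any finite dataset. The lower bound excludes only heavy atoms. It persists when the step length is left free, subject to a fixed positive minimum. In particular, the average squared error across scales is of the order of the ambient dimension minus the information dimension.

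## 1 Introduction

In protein engineering and shape optimization, measurements are expensive, and a practitioner often has to improve a design using only those already made. PropEn [1] does this without fitting a property predictor. It pairs each training design with its better neighbors and trains a model to reconstruct the second member of each pair from the first.

Theorem 1 of [1] explains why this can work. If the distribution is uniform on a small ball around a design, the better neighbors fill approximately a half-ball. In the limit of infinite data, their mean is displaced along the gradient. Real datasets are finite and unevenly spread, however, and a local mean is also pulled toward wherever the data happen to be. It is therefore natural to ask which distributions permit gradient following, and how much error the others cause.

We answer both questions for the original matching rule and squared loss. Our contributions are the following:

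- We replace uniformity by a necessary and sufficient condition for atomless data, and identify the only possible limiting step length (Theorem 1).
- We show that histogram entropy determines the total squared error across radii, up to constants (Theorem 2). This is our main result.
- We derive consequences for singular distributions and finite samples (Corollaries 1 and 2).
- We extend the upper bound to parametrized manifolds, with a constant independent of the ambient dimension (Theorem 3).

## 2 PropEn on arbitrary data

**Problem setup.** Let $p$ be a Borel probability measure on $\mathbb R^m$, $m\ge2$, and let $g:\mathbb R^m\to\mathbb R$ be a Borel property. A finite dataset is represented by its empirical measure. Seeds $x$ are taken in the support of $p$.

We write $B(x,r)$ for the closed Euclidean ball and $P(x,r)=p(B(x,r))$. The unit ball has volume $\omega_m$. The uniform probability measures on the unit ball and unit sphere are $U$ and $\sigma$. Constants $C$ depend only on $m$, and subscripts indicate further dependence.

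### 2.1 Match at a given radius

The matches of $x$ at radius $r$, which is $\sqrt{\Delta_x}$ in the matching rule of [1], are

$$M_r(x)=\{z\in B(x,r):\ 0<g(z)-g(x)\le\Delta_y\}.$$

Throughout, the cap $\Delta_y$ is taken to be inactive on $B(x,r)$. This is automatic for small $r$ if $g$ is continuous at $x$. The matched reconstruction objective is proportional to

$$\iint \mathbf 1\{z\in M_r(x)\}\,|f(x)-z|^2\,dp(z)\,dp(x).$$

Over all functions, it is minimized by $f_r^*(x)=\mathbb E_{z\sim p}[z\mid z\in M_r(x)]$. We set $f_r^*(x)=x$ if $p(M_r(x))=0$.

The quantity to compare with the gradient is the displacement, which is also what the proof in [1] computes. We normalize it as

$$v_g(x,r)=\frac{f_r^*(x)-x}{r},\qquad |v_g|\le1 .$$

For a unit vector $u$, we write $v_u$ for the step of the linear property $g(z)=u\cdot z$. The centroid of the unit half-ball in direction $u$ is $c_mu$, where

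$$c_m=\frac{2\omega_{m-1}}{(m+1)\omega_m}.$$

Let $p_{x,r}$ be the law of $(z-x)/r$ when $z\sim p$ is conditioned to lie in $B(x,r)$. We measure nonuniformity of the data and nonlinearity of the property by

$$\delta(x,r)=\sup_{K\text{ convex Borel}}|p_{x,r}(K)-U(K)|,$$

$$\varepsilon_g(x,r)=\sup_{|w|\le r}\frac{|g(x+w)-g(x)-\nabla g(x)\cdot w|}{r\,|\nabla g(x)|}.$$

Call $g$ *regular at $x$* if it is differentiable there with nonzero gradient. In that case $\varepsilon_g(x,r)\to0$ as $r\to0$.

### 2.2 Characterize gradient following

Our first result identifies the exact hypothesis under which the step converges to the gradient direction.

**Theorem 1.** If $p$ has no atoms, the following are equivalent, with all limits taken as $r\to0$.

(a) For $p\otimes\sigma$-almost every $(x,u)$, there is $c(x,u)>0$ such that $v_u(x,r)\to c(x,u)\,u$.

(b) For $p$-almost every $x$, the measures $p_{x,r}$ converge weakly to $U$.

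(c) For $p$-almost every $x$ and every $g$ regular at $x$,
$$v_g(x,r)\longrightarrow c_m\frac{\nabla g(x)}{|\nabla g(x)|}.$$

All three statements hold whenever $p$ has a density.

Appendix A.3 contains the proof.

**Remark 1.** The density case is a short consequence of Lebesgue differentiation. The substantial implication is (a)⇒(b). It uses information only at data points and allows an unknown step length at each seed and in each direction.

To quantify the error, suppose that $p$ is concentrated on $[0,1)^m$. Any bounded dataset can be brought to this form by translation and scaling. Divide the cube into dyadic cells $Q$ of side $2^{-N}$, and define the histogram entropy and its deficit by

$$H_N(p)=-\sum_Qp(Q)\log p(Q),\qquad D_N(p)=mN\log2-H_N(p)\ge0 .$$

For a function of the seed and radius, write

$$\langle F\rangle_N=\int_{2^{-N}}^1\int F(x,r)\,dp(x)\,\frac{dr}{r}.$$

We use a demanding error for upper bounds and a lenient one for lower bounds. For $0<\gamma\le c_m$, put

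$$e_+(x,r)=\sup_{|u|=1}|v_u(x,r)-c_mu|,\qquad
e_\gamma(x,r)^2=\int\inf_{c\ge\gamma}|v_u(x,r)-cu|^2\,d\sigma(u).$$

The second error accepts every correctly directed step of length at least $\gamma r$.

**Theorem 2.** Let $p$ be any probability measure on $[0,1)^m$, and let $N\ge1$.

(i) For every seed $x$, radius $r$, and property $g$ regular at $x$,
$$\left|v_g(x,r)-c_m\frac{\nabla g(x)}{|\nabla g(x)|}\right|\le C\big(\delta(x,r)+\varepsilon_g(x,r)\big).\tag{1}$$
Moreover,
$$\langle\delta^2\rangle_N\le C\big(1+D_N(p)\big).\tag{2}$$

(ii) If no atom of $p$ has mass greater than $2^{-mN}$, then for every $0<\gamma\le c_m$,
$$C_\gamma^{-1}D_N(p)-1\ \le\ \langle e_\gamma^2\rangle_N\ \le\ \langle e_+^2\rangle_N\ \le\ C\big(1+D_N(p)\big).\tag{3}$$

We prove this in Appendix A.4.

**Remark 2.** The theorem is deterministic. Both parts apply to any $n\ge2^{mN}$ distinct designs, including adaptively collected ones. The function $\delta$ does not depend on the property, so the same seeds and radii are good for all properties simultaneously. If $\nabla g$ is $L$-Lipschitz and $|\nabla g|\ge b>0$ on the support, then $\varepsilon_g\le Lr/(2b)$. Nonlinearity then adds at most $CL^2/b^2$ to the total squared error, for every $N$.

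In the next two statements, $e$ denotes either $e_+$ or $e_\gamma$, and $\asymp$ hides positive factors depending only on $m$ and $\gamma$.

**Corollary 1.** Let $p$ be atomless on $[0,1)^m$.

(i) The total error $\sup_N\langle e^2\rangle_N$ is finite if and only if $p$ has a density $\rho$ with $\int\rho\log\rho<\infty$.

(ii) If the information dimension $\dim p=\lim_N H_N(p)/(N\log2)$ exists, then
$$\liminf_{N\to\infty}\frac{\langle e^2\rangle_N}{N}\ \asymp\ \limsup_{N\to\infty}\frac{\langle e^2\rangle_N}{N}\ \asymp\ m-\dim p .$$

**Corollary 2.** Let $x_1,\dots,x_n$ be independent draws from an atomless $p$ on $[0,1)^m$. A hat indicates that matches and averages over seeds use their empirical measure.

(i) If $n\ge2^{mN}$, then $1+\mathbb E\langle\hat e^{\,2}\rangle_N\asymp1+D_N(p)$.

(ii) If $g$ is regular $p$-almost everywhere and $r\le1$, then
$$\mathbb E\left|\hat v_g(x_1,r)-c_m\frac{\nabla g(x_1)}{|\nabla g(x_1)|}\right|^2
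\le C\int\min\{1,\delta(x,r)+\varepsilon_g(x,r)\}^2\,dp(x)+\frac{C}{nr^m}.$$
For every density, this tends to zero when $r\to0$ and $nr^m\to\infty$.

Both corollaries are proved in Appendix A.5.

### 2.3 Improve designs along the data manifold

Alignment gives an actual improvement in the property. By (1) and the definition of $\varepsilon_g$,

$$g(f_r^*(x))-g(x)\ge r\,|\nabla g(x)|\,\big(c_m-C\delta(x,r)-C\varepsilon_g(x,r)\big).$$

Many design families have only a few free parameters. For example, the airfoils in [1] have three parameters and $400$ coordinates. Corollary 1 rules out following all ambient gradients in this setting. The appropriate target is the orthogonal projection $\nabla_Tg$ of the gradient onto the tangent space.

**Theorem 3.** Let $L\ge1$, and let $\Phi:[0,1]^k\to\mathbb R^m$ be $C^2$ and $L$-bi-Lipschitz, with $\|D^2\Phi\|_{\rm op}\le L$. Let $p$ be the image under $\Phi$ of any probability measure $q$ on $[0,1)^k$. Suppose that $g$ is $C^2$, that $|\nabla g|\le L$ and $\|\nabla^2g\|_{\rm op}\le L$, and that $|\nabla_Tg|\ge1/L$ on the support of $p$. Then, for all $N\ge1$,

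$$\left\langle\left|v_g-c_k\frac{\nabla_Tg}{|\nabla_Tg|}\right|^2\right\rangle_N\le C(k,L)\big(1+D_N(q)\big).$$

Here $D_N(q)$ is computed in dimension $k$, and $C(k,L)$ does not depend on $m$.

The proof is in Appendix A.6.

## 3 Examples

**A density is not necessary.** Freedman and Pitman [2] constructed a singular measure on $[0,1]$ whose rescaled conditional laws on short intervals converge weakly to the uniform law. Its product with Lebesgue measure on $[0,1]^{m-1}$ satisfies Theorem 1(b). PropEn therefore follows the gradient almost everywhere for this distribution. By Corollary 1(i), the convergence is so slow that the total squared error is infinite.

**Full support is not sufficient.** Let all binary digits of all coordinates be independent Bernoulli$(a)$ variables, with $0<a<1$. The resulting distribution is atomless and charges every open subset of the cube. Its deficit is

$$D_N=mN\big(\log2+a\log a+(1-a)\log(1-a)\big).$$

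The asymptotic average squared error is consequently of order $(a-\tfrac12)^2$. It persists with infinite data and linear properties.

**Both restrictions in the lower bound are needed.** Mix the uniform distribution on the cube with an atom of mass $1/2$ at its center. Then $D_N$ grows linearly in $N$. A point never matches itself, so $e_+$ vanishes at the atom for $r<1/2$. It also vanishes at points farther than $r$ from both the atom and the boundary. Hence $\langle e_+^2\rangle_N$ stays bounded, and heavy atoms must be excluded. Replacing the atom by the uniform law on a ball whose radius tends to zero, with $N$ fixed, shows in the same way that (3) fails for $\gamma=0$.

**Limitations.** As in [1], we study the unrestricted minimizer of the squared loss with noiseless properties. We do not analyze network training or discrete losses, and we report no experiments. The dependence of the constants on dimension is not optimized. The lower bound concerns an integral over radii, so it leaves open whether a particular radius performs well. For curved manifolds we prove only the upper bound.

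## 4 Related work

The closest result is Theorem 1 of [1]. The appendix of that paper also gives a colinearity bound without uniformity. That bound requires a positive minimum improvement in every matched pair, and gives no positive alignment when this minimum is zero, as it is in the original rule. Pinheiro et al. [3] later developed matching as conditional density estimation. We know of no earlier converse to the gradient theorem, and of no two-sided estimate of its error.

Gradient directions can also be recovered through comparison queries [4, 5]. Those methods choose where to evaluate the property, whereas matching has to use the available data. The tendency of local means to move toward high density is the classical mean-shift effect [6].

Our proofs are closer to geometric measure theory. Mattila [7] studied measures whose ball centroids coincide with the ball centers. Mayboroda and Volberg [8] and Villa [9] related square functions of ball centroids to rectifiability. Orponen [10] characterized absolute continuity on the line by a square function of Wasserstein distances, building on dyadic arguments such as those of [11]. His proof, like ours, absorbs an error term with a small coefficient. Decomposing entropy across scales is also an established method [12], and we differentiate a smoothed entropy in the manner of de Bruijn's identity [13]. What we add is the recovery of local uniformity from the directions of half-ball centroids, and the resulting two-sided entropy estimate without density or doubling assumptions.

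## 5 Conclusion

For atomless data, matched reconstruction converges to a nonzero gradient step precisely when the distribution is asymptotically uniform at typical points. At finite resolution, its total squared error is determined up to constants by the entropy deficit. That quantity depends only on the unlabeled designs, so it can be computed before any property is measured.

# Appendix

## A Deferred proofs

### A.1 Preliminaries

Write $A_sF(x)=P(x,s)^{-1}\int_{B(x,s)}F\,dp$. We use three classical facts.

- **Convex sets [14].** If probability measures converge weakly to an absolutely continuous law, they converge uniformly over convex Borel sets.
- **Differentiation [15, Chapter 2].** For any $p$ and bounded Borel $F$, we have $A_sF\to F$ $p$-almost everywhere as $s\to0$.
- **Cosine transform [16, Section 3.4].** The operator $\mathcal C\zeta(\theta)=\int(u\cdot\theta)_+\zeta(u)\,d\sigma(u)$ multiplies linear functions by $1/(2m)$. It multiplies spherical harmonics of even degree $j\ge2$ by a scalar of modulus at least $C^{-1}j^{-(m+2)/2}$.

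The supremum defining $\delta$ can be restricted to rational polytopes, so $\delta$ is Borel. The function $e_+$ is universally measurable, and we integrate it with respect to the completed measure.

If a set is partitioned into $k$ Borel pieces of diameter at most $s$, the integral of $1/P(x,s)$ over it is at most $k$. Thus, for a unit cube $Q_0$ and $s\le1$,

$$\int_{Q_0}\frac{dp(x)}{P(x,s)}\le Cs^{-m}.\tag{4}$$

Likewise, $\int_{B(y,s)}dp(x)/P(x,s)\le C$. Jensen's inequality and Fubini's theorem therefore give

$$\int(A_sF)^2\,dp\le C\int F^2\,dp.\tag{5}$$

A smooth $F$ supported in the unit ball satisfies $F(w)=\int_{y\le w}\partial_1\cdots\partial_mF(y)\,dy$, with the inequality taken coordinatewise. Since orthants are convex,

$$\left|\int F\,d(p_{x,r}-U)\right|\le C\|F\|_{C^m}\,\delta(x,r).\tag{6}$$

**Lemma 1.** Inequality (1) holds for every $p$. If $\delta+\varepsilon_g$ is smaller than a positive dimensional constant, then also $p(M_r(x))\ge P(x,r)/4$.

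*Proof.* Put $\nu=p_{x,r}$, $u=\nabla g(x)/|\nabla g(x)|$ and $H_u=\{w:u\cdot w>0\}$. Within the unit ball, the rescaled matched set $M$ differs from $H_u$ only in the slab $\{|u\cdot w|\le\varepsilon_g\}$. This slab has $\nu$-mass at most $\delta+C\varepsilon_g$.

We have $|\nu(H_u)-1/2|\le\delta$. The identity $w_i=-1+\int_{-1}^1\mathbf 1\{w_i>s\}\,ds$ also gives $|\int_{H_u}w_i\,d(\nu-U)|\le3\delta$. Hence

$$\nu(M)=\tfrac12+O(\delta+\varepsilon_g),\qquad\int_Mw\,d\nu=\tfrac12c_mu+O(\delta+\varepsilon_g).$$

For small $\delta+\varepsilon_g$, divide the second expression by the first. Otherwise, (1) follows because its left side is at most $2$. ∎

### A.2 Recovering the distribution from the learned directions

Define the transverse error, its average over radii, and the local spread by

$$t(x,r)^2=\int|v_u-(u\cdot v_u)u|^2\,d\sigma(u),\qquad\bar t(x,r)=\int_0^2t(x,sr)\,ds,$$

$$\lambda(x,r)=\min_{|u|=1}\int|u\cdot w|\,dp_{x,r}(w).$$

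We will use these to bound a weak local norm of the distributional gradient of $p$:

$$\alpha(x,r)=\sup_\psi\frac{1}{P(x,3r)}\left|\int(\nabla\psi)\Big(\frac{z-x}r\Big)\,dp(z)\right|.$$

The supremum is over smooth $\psi$ supported in $B(0,2)$ with $\|\psi\|_{C^{m+4}}\le1$. All four quantities are bounded by $C$, and $\lambda\le1$.

**Lemma 2.** Let $h(u)=h_{x,r}(u)=\int(u\cdot w)_+\,dp_{x,r}(w)$ and $\bar h=\int h\,d\sigma$. Then

$$\|h-\bar h\|_{L^2(\sigma)}\le t(x,r),\tag{7}$$

$$\lambda(x,r)\ge\big(1-p_{x,r}\{0\}\big)\int\min\{u\cdot v_u,\,-u\cdot v_{-u}\}\,d\sigma(u)-C\,t(x,r)^{2/(m+1)}.\tag{8}$$

*Proof.* Put $\nu=p_{x,r}$. The function $h$ is $1$-Lipschitz. For almost every $u$, Fubini's theorem gives $\nu(u^\perp\setminus\{0\})=0$. At such $u$, differentiation under the integral gives $\nabla h(u)=\nu(H_u)v_u$. The spherical gradient of $h$ therefore has $L^2$ norm at most $t$. The Poincaré inequality on the sphere proves (7).

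If $|h-\bar h|=b$ at some point, then $|h-\bar h|\ge b/2$ on a cap of measure at least $C^{-1}b^{m-1}$. Thus $b^{m+1}\le Ct^2$, and

$$\lambda=\min_u\big(h(u)+h(-u)\big)\ge\int\big(h(u)+h(-u)\big)\,d\sigma-Ct^{2/(m+1)}.$$

Finally, $h(u)=\nu(H_u)\,u\cdot v_u$, and $\nu(H_u)+\nu(H_{-u})=1-\nu\{0\}$ for almost every $u$. This proves (8). ∎

Let $\mathcal V$ be the space of smooth functions on the unit sphere that are sums of a linear function and an even function of mean zero. By the cosine transform fact, every $F\in\mathcal V$ has a representation

$$F=\mathcal C\zeta,\qquad\int\zeta\,d\sigma=0,\qquad\|\zeta\|_{L^2(\sigma)}\le C\|F\|_{C^{m+2}}.\tag{9}$$

Call a smooth function $G$ *admissible* if it is supported in $B(0,2)$ and $\theta\mapsto G(s\theta)$ belongs to $\mathcal V$ for every $s>0$.

**Lemma 3.** For admissible $G$,

$$\left|\int G\Big(\frac{z-x}r\Big)\,dp(z)\right|\le C\|G\|_{C^{m+3}}\,P(x,2r)\,\bar t(x,r).$$

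*Proof.* All spherical means of $G$ vanish, so $G(0)=0$. For $0<s\le2$, set

$$G_s(\theta)=-s\,\partial_s\frac{G(s\theta)}s=\int_0^1\theta\cdot\nabla G(as\theta)\,da-\theta\cdot\nabla G(s\theta).$$

The first expression shows that $G_s\in\mathcal V$. The second shows that $\|G_s\|_{C^{m+2}}\le C\|G\|_{C^{m+3}}$. Write $G_s=\mathcal C\zeta_s$ as in (9). Since $G(2\theta)=0$, for $0<|w|\le2$ we have

$$G(w)=\int_{|w|}^2\frac{|w|}s\,G_s\Big(\frac w{|w|}\Big)\,ds
=\int_{|w|}^2\int\Big(u\cdot\frac ws\Big)_+\zeta_s(u)\,d\sigma(u)\,ds .$$

The outer expressions also agree at $w=0$. Substituting $w=(z-x)/r$ and integrating gives

$$\int G\Big(\frac{z-x}r\Big)\,dp(z)=\int_0^2P(x,sr)\int h_{x,sr}\,\zeta_s\,d\sigma\,ds .$$

As $\zeta_s$ has mean zero, (7) bounds the inner integral by $\|\zeta_s\|_2\,t(x,sr)$ in absolute value. ∎

**Lemma 4.** If $\psi$ is smooth and supported in $B(0,2)$, each partial derivative can be written as

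$$\partial_i\psi=G_0+\sum_{j=1}^m\partial_jG_j,$$

where $G_0,\dots,G_m$ are admissible and $\|G_j\|_{C^{m+3}}\le C\|\psi\|_{C^{m+4}}$.

*Proof.* Let $\mathcal RF(w)=\int F(Ow)\,dO$ be the Haar average over the orthogonal group. Split $\psi$ into its even and odd parts $\psi_e,\psi_o$. Then

$$\partial_i\psi=\partial_i(\psi_e-\mathcal R\psi_e)+\partial_i\mathcal R\psi_e+(\partial_i\psi_o-\mathcal R\partial_i\psi_o)+\mathcal R\partial_i\psi_o .$$

Both functions in parentheses are even with zero spherical means, so they are admissible. The second term is a derivative of a radial function. It is linear on each sphere, so it too is admissible.

The last term equals $\operatorname{div}V$, where $V(w)=\int\psi_o(Ow)\,O^{\mathsf T}\mathbf e_i\,dO$ and $\mathbf e_i$ is the $i$th coordinate vector. Haar invariance gives $V(Ow)=OV(w)$ for every orthogonal $O$. It follows that $V(w)=a(|w|)\,w$ for some scalar function $a$, so each component of $V$ is admissible. The norm bounds follow from the formulas. ∎

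The next lemma is the main step. Lemma 3 says that certain convolutions of $p$ are small at data points. If nearby data spread in all directions, the derivatives of those convolutions must also be small.

**Lemma 5.** For every seed $x$, radius $r$ and $0<\tau\le1$,

$$\lambda(x,\tau r)\,\alpha(x,r)\le\frac C\tau\Big(\bar t(x,r)+A_{\tau r}[\bar t(\cdot,r)](x)\Big)+C\tau\,\delta(x,3r).\tag{10}$$

*Proof.* Let $G$ be admissible with $\|G\|_{C^{m+3}}\le C$, and put

$$T(y)=\frac1{P(x,3r)}\int G\Big(\frac{z-y}r\Big)\,dp(z).$$

If $y\in B(x,r)$ lies in the support of $p$, then $B(y,2r)\subset B(x,3r)$, and Lemma 3 gives $|T(y)|\le C\bar t(y,r)$. For every $y\in B(x,r)$,

$$r^2\nabla^2T(y)=\int(\nabla^2G)\Big(3w-\frac{y-x}r\Big)\,dp_{x,3r}(w).$$

The integrand is supported in the unit ball and has Lebesgue integral zero. By (6), $r^2\|\nabla^2T(y)\|\le C\delta(x,3r)$. Taylor's theorem now gives, for $p$-almost every $y\in B(x,\tau r)$,

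$$|\nabla T(x)\cdot(y-x)|\le C\big(\bar t(x,r)+\bar t(y,r)\big)+C\tau^2\delta(x,3r).$$

Average over this ball with respect to $p$. The left side becomes at least $\tau r\,|\nabla T(x)|\,\lambda(x,\tau r)$. Moreover,

$$r\nabla T(x)=-\frac1{P(x,3r)}\int(\nabla G)\Big(\frac{z-x}r\Big)\,dp(z).$$

Apply this estimate to $G_1,\dots,G_m$ from Lemma 4. Apply Lemma 3 directly to $G_0$, using $\lambda\le1$. Summing and taking the supremum over $\psi$ proves (10). ∎

### A.3 Proof of Theorem 1

By the convex-set fact, (b) gives $\delta(x,r)\to0$ almost everywhere. Lemma 1 then gives (c), which contains (a). If $p$ has a density, $p$-almost every point is a Lebesgue point with positive density. At those points $p_{x,r}\to U$ in total variation.

It remains to prove (a)⇒(b).

**Step 1: $\alpha(x,r)\to0$ almost everywhere.** By (a), dominated convergence and (8), for $p$-almost every $x$ we have

$$t(x,r)\to0,\qquad\bar t(x,r)\to0,\qquad\lambda_0(x):=\liminf_{r\to0}\lambda(x,r)>0 .$$

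The absence of atoms is used in the last assertion.

Set $t_k^*(y)=\sup_{r\le1/k}\bar t(y,r)$. This function is bounded, and it is Borel because $\bar t(y,r)=r^{-1}\int_0^{2r}t(y,s)\,ds$ is continuous in $r$. For almost every $x$, we have $A_st_k^*(x)\to t_k^*(x)$ for all $k$, and $t_k^*(x)\to0$ as $k\to\infty$. Consequently $A_{\tau r}[\bar t(\cdot,r)](x)\to0$ for every fixed $\tau$.

Since $\delta\le1$, inequality (10) yields $\limsup_{r\to0}\alpha(x,r)\le C\tau/\lambda_0(x)$. Now let $\tau\to0$.

**Step 2: convergence along doubling radii.** Call $r$ *doubling at $x$* if $P(x,3r)\le2\cdot3^mP(x,r)$. Apply (4), Markov's inequality and the Borel–Cantelli lemma on each integer unit cube. They show that, almost everywhere,

$$P(x,3^{-k})\ge k^{-2}3^{-mk}\quad\text{for all large }k .$$

At such a point there are arbitrarily small doubling radii. Otherwise we would have $P(x,3^{-k})=O(2^{-k}3^{-mk})$.

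Fix a point with this property at which Step 1 holds, and let $r_j\to0$ be doubling. Push $p/P(x,r_j)$ forward by $z\mapsto(z-x)/r_j$ and restrict it to the open ball of radius $2$. The resulting measures have mass at most $2\cdot3^m$.

By Step 1, every vague subsequential limit has zero distributional gradient, so it is a constant multiple of Lebesgue measure. In particular, it gives no mass to the unit sphere. The restrictions to the unit ball are the probability measures $p_{x,r_j}$, and they therefore converge weakly to $U$. Thus $\delta(x,r)\to0$ as $r\to0$ through doubling radii.

**Step 3: all small radii are doubling.** If $r$ is a sufficiently small doubling radius and $s\in[1/9,1/3]$, Step 2 gives

$$\frac{P(x,3sr)}{P(x,sr)}\le\frac{(3s)^m+\delta(x,r)}{s^m-\delta(x,r)}\le2\cdot3^m .$$

So every radius in $[r/9,r/3]$ is doubling. Repeating the argument at $r/3,r/9,\dots$ covers $(0,r/3]$. Step 2 now proves (b). ∎

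### A.4 Proof of Theorem 2

Inequality (1) is Lemma 1. From here on, abbreviate $D_N(p)$ to $D_N$ and $\langle\cdot\rangle_N$ to $\langle\cdot\rangle$.

#### The upper bound

**Lemma 6.** Let $\nu$ be a probability measure on $[0,1)^m$, and let $\rho_j$ be its histogram density on dyadic cells of side $2^{-j}$. For an integer $\ell\ge0$, put

$$b_j=\|\sqrt{\rho_{j+1}}-\sqrt{\rho_j}\|_2,\qquad\eta=2^{-\ell}+\sum_{j<\ell}2^{-j/2}b_j .$$

Then $|\nu(K)-\operatorname{vol}K|\le C\eta$ for every convex Borel $K\subset[0,1)^m$.

*Proof.* Let $Z_j$ be the union of the level-$j$ cells meeting both $K$ and its complement. These cells lie within $\sqrt m\,2^{-j}$ of $\partial K$, so convexity gives $\operatorname{vol}Z_j\le C2^{-j}$. Put $S_j=\sum_{i<j}b_i$. Since $\rho_0=1$,

$$\nu(Z_j)^{1/2}=\|\sqrt{\rho_j}\|_{L^2(Z_j)}\le C2^{-j/2}+S_j .$$

The densities $\rho_j$ and $\rho_{j+1}$ have the same integral on each level-$j$ cell. By Cauchy–Schwarz,

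$$\left|\int_K(\rho_{j+1}-\rho_j)\right|\le\int_{Z_j}|\rho_{j+1}-\rho_j|\le2b_j\,\nu(Z_j)^{1/2}.$$

Also, $|\nu(K)-\int_K\rho_J|\le\nu(Z_J)$. For $0\le J\le\ell$ we have $S_J\le2^{J/2}\eta$, so telescoping gives

$$|\nu(K)-\operatorname{vol}K|\le C\big(\eta+S_J^2+2^{-J}\big)\le C\big(\eta+2^J\eta^2+2^{-J}\big).$$

The claim is trivial if $\eta\ge1$. Otherwise, take the least $J$ with $2^{-J}\le\eta$. Then $J\le\ell$ and $2^J\le2/\eta$, which finishes the proof. ∎

To pass from cubes to balls, we use the standard one-third shift. For each $a\in\{0,1/3\}^m$, consider the nested dyadic grid with level-$k$ cubes

$$2^{-k}\big([0,1)^m+j+(-1)^ka\big),\qquad j\in\mathbb Z^m .$$

In each coordinate, the endpoints for the two shifts are at least $2^{-k}/3$ apart. Hence, if $8r\le2^{-k}<16r$, every ball of radius $r$ lies in a level-$k$ cube of one of these $2^m$ grids. For $2^{-N}\le r\le1$, this level satisfies $-3\le k\le N$.

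For a level-$k$ cube $Q$ with $p(Q)>0$, let $\eta(Q)$ be the quantity in Lemma 6 for the rescaled conditional law on $Q$, with $\ell=N-k$. If $Q$ contains $B(x,r)$ as above, the ball occupies at least a fixed fraction of $Q$. Apply Lemma 6 to the ball and to its convex subsets, and take ratios. This gives

$$\delta(x,r)\le C\eta(Q)\tag{11}$$

when $\eta(Q)$ is small. Otherwise (11) holds because $\delta\le1$.

Fix one grid, and put $D'_k=\sum_Qp(Q)\log(p(Q)/\operatorname{vol}Q)$, summing over its level-$k$ cubes. The Hellinger–relative entropy inequality gives $b_j^2\le\int\rho_{j+1}\log(\rho_{j+1}/\rho_j)$. By the chain rule for entropy,

$$\sum_{Q\text{ of level }k}p(Q)\,b_j(Q)^2\le D'_{k+j+1}-D'_{k+j}.$$

Cauchy–Schwarz gives $\eta^2\le C(4^{-\ell}+\sum_{j<\ell}2^{-j/2}b_j^2)$. Summing first over cubes and then over levels, we obtain

$$\sum_{k=-3}^N\ \sum_{Q\text{ of level }k}p(Q)\,\eta(Q)^2\le C\big(1+D'_N-D'_{-3}\big).$$

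Each shifted cube meets at most $2^m$ standard cubes of the same level, so $D'_N\le D_N+m\log2$. The unit cube meets at most $2^m$ cubes of level $-3$, so $D'_{-3}\ge-4m\log2$.

Each level accounts for an interval of radii of logarithmic length $\log2$. Summing over the grids and using (11) proves (2). Since $e_\gamma\le e_+\le C\delta$, the last two inequalities in (3) follow.

#### The lower bound

We will repeatedly use the following consequence of a change of variables. If $0\le F\le C$ and $s>0$, then

$$\langle F(x,sr)\rangle\le\langle F(x,r)\rangle+C|\log s|.\tag{12}$$

**Lemma 7.** Every probability measure on $[0,1)^m$ satisfies $D_N\le C(1+\langle\alpha^2\rangle)$.

*Proof.* Fix a probability density $\phi=\chi^2$, where $\chi$ is smooth, radial and supported in the unit ball. Put

$$\phi_r(w)=r^{-m}\phi(w/r),\qquad\varrho_r=p*\phi_r,\qquad S(r)=\int\varrho_r\log\varrho_r .$$

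Then $S(1)\le C$. Adding noise of length at most $2^{-N}$ moves a point to one of at most $3^m$ neighboring cells. It therefore increases histogram entropy by at most $m\log3$. Jensen's inequality on each cell gives

$$S(2^{-N})\ge D_N-m\log3 .$$

Define $W_r(y)=\int\frac{y-z}r\,\phi_r(y-z)\,dp(z)$, so that $\partial_r\varrho_r=-\operatorname{div}W_r$. Differentiating $S$ and integrating by parts yields

$$D_N\le C+\int_{2^{-N}}^1\int_{\{\varrho_r>0\}}\frac{|W_r|\,|r\nabla\varrho_r|}{\varrho_r}\,dy\,\frac{dr}r .\tag{13}$$

To justify this at zeros of $\varrho_r$, first use the integrand $(\varrho_r+\epsilon)\log(\varrho_r+\epsilon)-\epsilon\log\epsilon$ in $S$, and then let $\epsilon\to0$.

Fix $0<\kappa\le8^{-m}/(2\omega_m)$. We split the inner integral using

$$\Pi(y)=r^{-m}P(y,4r),\qquad Y=\{y:\varrho_r(y)<\kappa\,\Pi(y)\}.$$

*Outside $Y$.* The field $w\phi(w)$ is the gradient of $\Psi(w)=-\int_{|w|}^\infty s\,\phi(s\mathbf e_1)\,ds$. This function is smooth and supported in the unit ball. For any seed $x\in B(y,r)$, test the definition of $\alpha(x,r)$ with fixed multiples of $\phi((y-x)/r-\cdot)$ and $\Psi((y-x)/r-\cdot)$. Since $B(x,3r)\subset B(y,4r)$, we get

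$$|W_r(y)|+|r\nabla\varrho_r(y)|\le C\alpha(x,r)\,\Pi(y).$$

For $y\notin Y$, the integrand in (13) is therefore at most $C\kappa^{-2}\alpha(x,r)^2\varrho_r(y)$. Average this bound over $x$ with the probability weights $\phi_r(y-x)\,dp(x)/\varrho_r(y)$, and then integrate in $y$. The contribution of the complement of $Y$ is at most

$$C\kappa^{-2}\int\alpha(x,r)^2\,dp(x).$$

*Inside $Y$.* We have $|W_r|\le\varrho_r$. Since $\nabla\phi=2\chi\nabla\chi$, Cauchy–Schwarz gives $|r\nabla\varrho_r|\le C\sqrt{\varrho_r\Pi}$. Hence the contribution of $Y$ is at most

$$C\sqrt\kappa\int_Y\Pi\,dy=C\sqrt\kappa\int r^{-m}\operatorname{vol}\big(Y\cap B(x,4r)\big)\,dp(x).$$

Suppose that $y\in Y\cap B(x,4r)$. The function $F(w)=\phi((y-x)/r-8w)$ is supported in the unit ball, and

$$\int F\,dp_{x,8r}=\frac{r^m\varrho_r(y)}{P(x,8r)}<\kappa,\qquad\int F\,dU=\frac{8^{-m}}{\omega_m}.$$

By (6), $\delta(x,8r)\ge C^{-1}$, with $C$ independent of $\kappa$. So the contribution of $Y$ is at most $C\sqrt\kappa\int\delta(x,8r)^2\,dp(x)$.

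Insert both estimates in (13), and use (2) and (12). We obtain

$$D_N\le C+C\kappa^{-2}\langle\alpha^2\rangle+C\sqrt\kappa\,(1+D_N).$$

Choose $\kappa$ so that $C\sqrt\kappa\le1/2$. Since $D_N$ is finite, the last term can be absorbed into the left side. ∎

It remains to bound $\alpha$ by $e_\gamma$. We have $t\le e_\gamma$. Also, $u\cdot v_u\ge\gamma-\inf_{c\ge\gamma}|v_u-cu|$, so the integral in (8) is at least $\gamma-2e_\gamma$. There is therefore $a_\gamma>0$, depending only on $m$ and $\gamma$, such that

$$e_\gamma(x,s)\le a_\gamma\ \text{ and }\ p_{x,s}\{0\}\le\tfrac12\quad\Longrightarrow\quad\lambda(x,s)\ge\gamma/4 .\tag{14}$$

Fix $0<\tau\le1$. Let $E$ be the set of pairs $(x,r)$ for which one of the hypotheses of (14) fails at $s=\tau r$.

If the second hypothesis fails, the bound on atoms gives $P(x,\tau r)<2^{1-mN}$. By (4) and Markov's inequality, these seeds have mass at most $C2^{-mN}(\tau r)^{-m}$. The integral of this bound against $dr/r$ over $[2^{-N},1]$ is at most $C\tau^{-m}$. Markov's inequality and (12) handle failure of the first hypothesis. Together they give

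$$\langle\mathbf 1_E\rangle\le C_{\gamma,\tau}\big(1+\langle e_\gamma^2\rangle\big).$$

Next, Cauchy–Schwarz, (12) and the integrability of $|\log s|$ on $(0,2)$ give

$$\langle\bar t^{\,2}\rangle\le2\int_0^2\langle t(x,sr)^2\rangle\,ds\le C\big(1+\langle e_\gamma^2\rangle\big).$$

On $E$, use $\alpha\le C$. Outside $E$, square (10) and use (14). Then (5), (2) and (12) imply

$$\langle\alpha^2\rangle\le C_{\gamma,\tau}\big(1+\langle e_\gamma^2\rangle\big)+C\gamma^{-2}\tau^2(1+D_N).$$

Combine this with Lemma 7, and take $\tau$ to be a sufficiently small dimensional multiple of $\gamma$. Absorbing the last term gives

$$D_N\le C_\gamma\big(1+\langle e_\gamma^2\rangle\big),$$

which is the first inequality in (3). ∎

### A.5 Proofs of the corollaries

**Corollary 1.** The number $D_N(p)$ is the relative entropy of $p$ with respect to Lebesgue measure on the level-$N$ partition. Relative entropies on increasing generating partitions increase to the full relative entropy [17]. That limit is $\int\rho\log\rho$ if $p$ has density $\rho$, and is infinite otherwise. Part (i) follows from (3). For part (ii), divide (3) by $N$ and use $D_N/N\to(m-\dim p)\log2$. ∎

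**Corollary 2.** The empirical measure $\hat p$ almost surely has atoms of mass $1/n\le2^{-mN}$, so (3) applies to it. Let $p_N$ and $\hat p_N$ be the vectors of cell probabilities. Since $\mathbb E\hat p_N=p_N$,

$$0\le\mathbb ED_N(\hat p)-D_N(p)=\mathbb E\,\mathrm{KL}(\hat p_N\|p_N)\le\mathbb E\,\chi^2(\hat p_N\|p_N)\le\frac{2^{mN}-1}n\le1 .$$

Taking expectations in (3) proves (i).

For (ii), condition on $x_1=x$. If $\delta+\varepsilon_g$ is at least the constant in Lemma 1, bound the squared error by $4$. Otherwise, $\pi=p(M_r(x))\ge P(x,r)/4$. The number $K$ of matches is binomial with parameters $n-1$ and $\pi$.

Given $K\ge1$, the empirical step is an average of $K$ independent vectors in the unit ball with mean $v_g$. Given $K=0$, it is zero. In both cases its conditional mean squared distance from $v_g$ is at most $2/(K+1)$. Therefore

$$\mathbb E\big[|\hat v_g-v_g|^2\mid x_1=x\big]\le\mathbb E\frac2{K+1}\le\frac2{n\pi}\le\frac8{nP(x,r)}.$$

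Now integrate, using (4) and (1). For a density, $\delta(x,r)\to0$ almost everywhere by Appendix A.3, and dominated convergence gives the final claim. ∎

### A.6 Proof of Theorem 3

All constants in this proof depend only on $k$ and $L$. Let $x=\Phi(\xi)$ and $J=L\,D\Phi(\xi)$. The singular values of $J$ lie in $[1,L^2]$. Every match in the support of $p$ has the form $z=\Phi(\xi+Lrw)$ with $|w|\le1$. For $r\le1$, Taylor's theorem gives

$$\frac{z-x}r=Jw+O(r),\qquad\frac{g(z)-g(x)}r=\nabla_Tg(x)\cdot Jw+O(r).$$

Also, $|J^{\mathsf T}\nabla_Tg(x)|\ge1/L$. Consider the half-ellipsoid

$$K=\{w\in\mathbb R^k:\ |Jw|\le1,\ \nabla_Tg(x)\cdot Jw>0\}.$$

It lies in the unit ball and has volume bounded below.

On the support of $q_{\xi,Lr}$, the rescaled matched set differs from $K$ only inside a slab and an ellipsoidal shell. Each has volume $O(r)$ within the unit ball. The slab is convex, and the shell is a difference of two nested convex sets. Their total $q_{\xi,Lr}$-mass is thus $O(r+\delta_q(\xi,Lr))$, where $\delta_q$ is the discrepancy for $q$.

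The moment and ratio estimates in Lemma 1 apply with $K$ in place of $H_u$. They give

$$v_g(x,r)=J\,\frac{\int_Kw\,dw}{\operatorname{vol}K}+O\big(r+\delta_q(\xi,Lr)\big).$$

The linear map $J$ sends $K$ bijectively onto the unit half-ball of the tangent space in direction $\nabla_Tg(x)$. Linear bijections preserve centroids, so the main term is $c_k\nabla_Tg(x)/|\nabla_Tg(x)|$.

Square the error and integrate. Inequality (2), whose proof is valid in every dimension $k\ge1$, and inequality (12) complete the proof. ∎
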